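# Nested Estimation of CoVaR with Many Risk Factors: The Limits of a Fixed Inner Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupled approach of Lin, Song and Hong estimates CoVaR from independent scenarios with a fixed number $l$ of inner observations each, and bounds its error by that of the fitted loss surfaces. We study how much any other use of these data can gain. Our model has $d$ Brownian risk factors and unknown payoffs with controlled conditional variances and nondegenerate deltas. The risk horizon is a small fraction $\rho^2$ of the time to the first payoff date.

For an integer $\kappa\ge1$, let $\gamma=(\kappa+l)/(2l+2)$. For fixed small $\rho$, we attain relative error $O(\rho^\kappa)$ with budget $O(d^\gamma)$, whereas fitting the surfaces to this accuracy takes order $d^\kappa$. A lower bound shows that $d^\gamma$ is optimal whenever $\gamma$ is an integer, and otherwise optimal within a factor $d$. Hence no estimator with fixed $l$ has an error bound that is polynomial in $d$ and decays as a power of the budget, although the losses are infinitely differentiable. For $l=1$ and budgets between $\rho^{-2}$ and a polynomial in $d/\rho^2$, we determine the minimax error up to constants.

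## 1. Introduction

A supervisor who monitors systemic risk needs to know how much one institution may lose when another is in distress. CoVaR (Adrian and Brunnermeier 2016) measures this by a conditional quantile. Let $Z\in\mathbb R^d$ be the risk factors at the horizon $\tau$, and let $\mu(Z)=E[X\mid Z]$ and $\pi(Z)=E[Y\mid Z]$ be two portfolio losses. The value-at-risk (VaR) $q$ and the CoVaR $\theta$ solve
$$\Pr\{\mu(Z)\le q\}=\alpha,\qquad \Pr\{\pi(Z)\le\theta\mid\mu(Z)=q\}=\beta .$$

Huang, Lin and Hong (2022) estimate $\theta$ when $\mu$ and $\pi$ are known. Lin, Song and Hong (2024) treat portfolios that must be repriced. They draw $m$ independent scenarios with $l$ inner observations each, for a budget $\Gamma=ml$. They fit both surfaces and compute the CoVaR of the fits. Under regularity conditions, the error is at most of the order of the $L^\infty$ fitting error. They also show that smooth transition densities make the losses infinitely differentiable, and obtain rates near $\Gamma^{-1/2}$ for each fixed $d$.

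Institutional portfolios have many risk factors, so the dependence on $d$ matters. Earlier smoothing analyses also hold $d$ fixed (Broadie, Du and Moallemi 2015; Hong, Juneja and Liu 2017; Wang, Wang and Zhang 2022), as do the minimax bounds of Chen and Gao (2025) for integrals over level sets. Methods that avoid smoothing let the inner sample size grow (Gordy and Juneja 2010; Giles and Haji-Ali 2019). We therefore ask: *with $l$ fixed, how fast must the budget grow with $d$, and is fitting the surfaces the real cost?*

We work with Brownian factors, controlled conditional variances and nondegenerate deltas (Assumption 1). We take $\rho=\sqrt{\tau/T}$ small, where $T$ is the first date on which the payoffs depend. Errors are measured relative to the scale $\rho$ of the losses. There are three findings.

First, CoVaR is much cheaper than the surfaces. Error $O(\rho^\kappa)$ requires a budget of order $d^\kappa$ for a surface (Proposition 1). For CoVaR, $d^{(\kappa+l)/(2l+2)}$ times a power of $1/\rho$ suffices (Theorem 1).

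Second, this exponent is optimal whenever it is an integer. For each integer $t\ge1$ and large $d$, a budget below $cd^t$ leaves every estimator with error at least of order $\rho^{(2t-1)(l+1)}$ (Theorem 2).

Third, let $l=1$ and $N=\rho^2\Gamma\ge1$. For budgets polynomial in $d/\rho^2$, the minimax error has the order (Theorem 3)
$$r_*=\frac1{\sqrt N}+\min\Big\{\rho,\frac d{N^{3/2}}\Big\}+\max_{k\ge1}\min\Big\{\rho^{2k-2},\frac{d^{k/2}}N\Big\}.\tag{1}$$

The closest statistical results that we know are those of Dicker (2014) and Kong and Valiant (2018). They estimate the variance explained by a linear regression from $O(\sqrt d)$ samples, which corresponds to the term $k=1$ in (1). Ghorbani et al. (2021) found the thresholds $d^k$ for kernel regression. Our estimator builds on U-statistics for integral functionals (Bickel and Ritov 1988; Kerkyacharian and Picard 1996) and on the use of replications to estimate the variance of a conditional expectation (Sun, Apley and Staum 2011). Its last step is an expansion in the manner of Watanabe (1987), related to the Cornish–Fisher method for VaR.

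Section 2 gives the model. Section 3 constructs the estimator, Section 4 proves lower bounds for every $l$, and Section 5 settles $l=1$. Section 6 concludes. Supporting lemmas are proved in the Appendix.

## 2. The Model and Preliminary Results

### 2.1. Portfolios and Estimators

Fix $\alpha,\beta\in(1/2,1)$ and let $d\ge3$. The standardized values of a $d$-dimensional Brownian motion at times $\tau$ and $T$ are
$$Z\quad\text{and}\quad V=\rho Z+\sqrt{1-\rho^2}\,W,$$
where $Z$ and $W$ are independent $N(0,I_d)$ vectors. The pair $(X,Y)$ is an unknown square-integrable function of $V$ and of independent randomness, which represents the path after $T$. The payoffs need not be continuous.

Let $\sigma^2(z)=\operatorname{Var}(X\mid Z=z)+\operatorname{Var}(Y\mid Z=z)$. Let $s(z)$ be the smaller singular value of the $2\times d$ Jacobian of $(\mu,\pi)$. Fix constants $B_p\ge3$.

**Assumption 1.** For every integer $p\ge1$, $\|\sigma(Z)\|_p\le B_p$ and $\|\rho/s(Z)\|_p\le B_p$.

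The second condition says that the two delta vectors are rarely close to being linearly dependent.

An estimator knows $d$ and $\rho$. It observes $m$ independent scenarios $Z_i$, each with $l$ conditionally independent copies of $(X,Y)$. Computation and additional outer scenarios are free, so every decoupled estimator is included. Define
$$\mathcal R_l=\inf_{\hat\theta}\sup\frac{\|\hat\theta-\theta\|_2}{\rho},\qquad 
\mathcal S_l=\inf_{\hat\pi}\sup\frac{(E\|\hat\pi-\pi\|_2^2)^{1/2}}{\rho}.$$
The suprema are over models satisfying Assumption 1, and function norms use the standard Gaussian measure.

Constants $c,C>0$ may depend on $\alpha,\beta,(B_p)$ and fixed integers such as $l,\kappa,k,t,K,p$. They never depend on $d$, $\rho$ or $\Gamma$. We write $|\cdot|$ for the Euclidean norm of a tensor, and $\phi$, $\Phi$, $z_\alpha$ for the normal density, distribution function and quantile.

### 2.2. Reduction to Moments

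Put $P_\rho g(z)=E[g(V)\mid Z=z]$. Let $H_k$ be the Hermite tensor of order $k$ and $A_k(f)=E[f(Z)H_k(Z)]$. Then $f=\sum_k\langle A_k(f),H_k\rangle/k!$, and $P_\rho$ multiplies the $k$th term by $\rho^k$. Write $f_{\le k}$ for the partial sum.

The first lemma is a dimension-free form, for Gaussian transitions, of Proposition 4 of Lin, Song and Hong.

**Lemma 1.** *Let $\rho\le1/2$, $g\in L^2$ and $\sigma_g^2(z)=\operatorname{Var}(g(V)\mid Z=z)$. For $k\ge1$,*
$$|\nabla^kP_\rho g|\le\sqrt{k!}\,(2\rho)^k\sigma_g,\qquad \|P_\rho g-(P_\rho g)_{\le k-1}\|_p\le C\rho^k\|\sigma_g\|_p .$$

The standardized loss vector $F=(\mu-EX,\ \pi-EY)/\rho$ therefore satisfies
$$\|F\|_p\le C,\qquad \|\nabla^kF\|_p+|A_k(F)|\le C\rho^{k-1},\qquad \|F-F_{\le k}\|_p\le C\rho^k .\tag{2}$$
Its CoVaR is $\theta^*=(\theta-EY)/\rho$. Conditioning is defined through the continuous density of $F$, whose existence is shown in the proof of the next lemma.

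**Lemma 2.** *There is $\rho_0\in(0,1/2]$, depending only on $\alpha,\beta,(B_p)$, such that the following holds for $\rho\le\rho_0$. We have $|\theta^*|\le C$. For each integer $\kappa\ge1$, let $M$ be the vector of joint moments of $F$ of orders $2,\dots,J$, where $J=8\kappa+1$. There is a map $\Upsilon$, not depending on the model, such that for every vector $\hat M$,*
$$|\Upsilon(\hat M)-\theta^*|\le C(|\hat M-M|+\rho^\kappa).$$

**We assume $\rho\le\rho_0$ from now on.** Let $N=\rho^2\Gamma$, and let $\bar Y$ be the average of all observations of $Y$. Since $\operatorname{Var}\bar Y\le C/\Gamma$, the estimator $\hat\theta=\bar Y+\rho\Upsilon(\hat M)$ gives
$$\mathcal R_l\le C\big(N^{-1/2}+\|\hat M-M\|_2+\rho^\kappa\big).\tag{3}$$
The estimator $\bar Y$ alone gives $\mathcal R_l\le C$ when $N\ge1$.

## 3. Estimation Without Fitting the Surfaces

A moment of $F$ is a sum of terms indexed by graphs. A term is expensive to estimate across scenarios when its graph contains a dense set of vertices. We evaluate that set inside one scenario, using its replications, and the remaining vertices across scenarios.

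### 3.1. The Algorithm

Graphs may have multiple edges but no loops. Let $G$ be a graph on $[r]$ with multiplicities $m_{uv}$, and let $e(I)$ count the edges inside $I$. Given functions $f_1,\dots,f_r$, contract the tensors $A_{\deg v}(f_v)$, with one summed index per edge, and divide by $\prod_{u<v}m_{uv}!$. Call the result $w_G(f)$. By repeated use of Cauchy–Schwarz, any full or partial contraction without loops has norm at most the product of the norms of its tensors.

Let $G/S$ be obtained by merging $S$ into one root and deleting the edges inside $S$, with $G/\emptyset=G$. For polynomials,
$$E\prod_vf_v=\sum_Gw_G(f),\qquad 
w_Q\Big(\prod_{v\in S}f_v,\ (f_v)_{v\notin S}\Big)=\sum_{G:\,G/S=Q}w_G(f).\tag{4}$$
The first identity is the classical diagram formula. To check both, take $f_v(z)=e^{a_v\cdot z-|a_v|^2/2}$, so that $w_G=\prod_{u<v}(a_u\cdot a_v)^{m_{uv}}/m_{uv}!$. The product of the $f_v$ over $S$ is $\exp(\sum_{u<v\in S}a_u\cdot a_v)$ times the function with parameter $\sum_Sa_v$. Apply the multinomial theorem and compare coefficients.

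Now let each $f_v$ be a coordinate of $F$ or of some $F_{\le k}$. Then $w_G=0$ if $G$ has an isolated vertex. Otherwise, by (2),
$$|w_G(f)|\le C\rho^{x(G)},\qquad x(G)=\sum_v(\deg v-1).\tag{5}$$

Fix $\gamma\ge1/2$. Call $S$ *closed* in $G$ if
$$e(S\cup I)-e(S)\le\gamma|I|\quad\text{for all }I\subseteq[r]\setminus S .$$
This notion is borrowed from the safe extensions of Shelah and Spencer (1988) and the self-sufficient sets of Hrushovski (1993). For closed $S$ with $|S|\le l$, define weights by downward induction:
$$\lambda(S,G/S)=1-\sum_{S'\supsetneq S,\ S'\text{ closed},\ |S'|\le l}\lambda(S',G/S').$$
The notation is legitimate because $G/S$ determines which supersets of $S$ are closed.

**Lemma 3.** *Suppose $G$ has no isolated vertex and $x(G)\le(2\gamma-1)(l+1)$. Then the weights of its closed sets of size at most $l$ sum to one.*

*Proof.* The function $\varphi(S)=e(S)-\gamma|S|$ is supermodular. Let $S_*$ be a maximizer of smallest size. It is closed. For any closed $S$,
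$$\varphi(S\cap S_*)\ge\varphi(S_*)+\varphi(S)-\varphi(S\cup S_*)\ge\varphi(S_*),$$
so $S\supseteq S_*$. If $|S_*|\ge l+1$, then $\varphi(S_*)>\varphi(\emptyset)=0$, and
$$x(G)\ge2e(S_*)-|S_*|>(2\gamma-1)(l+1),$$
a contradiction. Hence $|S_*|\le l$, and the recursion at $S_*$ is the claim. ∎

**Algorithm 1.**

1. Split the scenarios into $\lfloor m/(l+1)\rfloor$ units, each with one main scenario $Z$ and $l$ auxiliary scenarios. From the $j$th main observation, subtract one observation of the $j$th auxiliary scenario and divide by $\rho$. Given $Z$, the resulting vectors $\hat F^{(1)},\dots,\hat F^{(l)}$ are independent with mean $F(Z)$.
2. Suppose vertex $v$ of a graph $Q$ carries a product of $s_v\le l$ coordinates of $F$. In each unit, multiply the corresponding coordinates of $\hat F^{(1)},\dots,\hat F^{(s_v)}$ and the tensor $H_{\deg v}(Z)$. Substitute these unbiased tensors into $w_Q$, with a different unit at each vertex. Average over all such assignments to obtain $\hat w_Q$.
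3. Estimate each moment $E\prod_{v\le r}f_v$, $2\le r\le J$, by $\sum\lambda(S,Q)\hat w_Q$. The sum runs over the distinct pairs $(S,Q)=(S,G/S)$ with $S$ closed and $|S|\le l$, and the root carries $\prod_Sf_v$.
4. Return $\bar Y+\rho\Upsilon(\hat M)$.

Each $Q$ in Step 3 has at most $\gamma r$ edges, so the number of terms is bounded.

### 3.2. Analysis of the Error

**Lemma 4.** *If there are at least $J$ units, then $\hat w_Q$ is unbiased for $w_Q$, and*
$$\operatorname{Var}\hat w_Q\le C\sum_{I\ne\emptyset}d^{\,e(I)}\prod_{v\in I}\frac1{\Gamma\rho^{2s_v}},$$
*where $I$ ranges over vertex sets of $Q$.*

**Theorem 1.** *Let $l,\kappa\ge1$ be integers and $\gamma=(\kappa+l)/(2l+2)$. Under Assumption 1, for $\rho\le\rho_0$,*
$$\Gamma\ge\rho^{-2(\kappa+l)}d^\gamma\quad\Longrightarrow\quad\mathcal R_l\le C\rho^\kappa .$$

*Proof.* With fewer than $J$ units, $\Gamma$ is bounded. Then $\rho$ is bounded below and $\bar Y$ suffices. Otherwise use Algorithm 1.

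Consider the bias of one moment estimate. Both its expectation and the true moment are multilinear in $(f_v)$ and bounded by $C\prod_v\|f_v\|_{2r}$. By (2), replacing $F$ by $F_{\le\kappa}$ changes each by $O(\rho^\kappa)$. After this replacement, (4) writes both as sums over a bounded number of graphs, with bounded coefficients. Since $(2\gamma-1)(l+1)=\kappa-1$, Lemma 3 shows that the coefficients of nonzero terms agree when $x(G)<\kappa$. The other terms are $O(\rho^\kappa)$ by (5).

For the variance, closedness implies that a vertex set of $Q$ with $i$ nonroot vertices spans at most $\gamma i$ edges. In Lemma 4, each nonroot vertex thus contributes a factor at most $d^\gamma/(\Gamma\rho^2)$, and the root contributes at most $1/(\Gamma\rho^{2l})$. Both are at most $\rho^{2\kappa}$. Now apply (3). ∎

## 4. Lower Bounds for Every Inner Sample Size

### 4.1. Test Portfolios

We use linear positions plus digital payoffs. Write $V'=(V_3,\dots,V_d)$, and define $Z'$ likewise. Take $g_1,g_2:\mathbb R^{d-2}\to[-\frac12,\frac12]$. From the randomness after $T$, generate a fair coin $\iota\in\{1,2\}$ and a sign $\varepsilon$ with conditional mean $g_\iota(V')$. Set
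$$X=V_1+2\varepsilon1\{\iota=1\},\qquad Y=V_2+2\varepsilon1\{\iota=2\}.$$
Then
$$\mu(z)=\rho z_1+P_\rho g_1(z'),\qquad\pi(z)=\rho z_2+P_\rho g_2(z').$$
Here $\sigma^2\le6$ and $s\ge\rho$, so Assumption 1 holds.

We reveal $(\iota,\varepsilon)$ to the estimator, which can only help it. The first two coordinates of $Z$ and $V$ are then uninformative. The *null model* is $g_1=g_2=0$.

We use Le Cam's method in the following form. Suppose two priors give probabilities $p_0,p_1$ to sets of models whose values of $\theta/\rho$ are at least $2\delta$ apart, and let $p=p_0+p_1-1>0$. If the two laws of the data are within $p/2$ in total variation, then
$$\mathcal R_l\ge\delta\sqrt p/2.\tag{6}$$
Indeed, the two probabilities of an error of at least $\delta$ sum to at least $p/2$.

The priors are built from a random payoff of order $k$. Take $k$ disjoint groups $v^1,\dots,v^k$ of $n$ coordinates each. Put $D=n^k$ and
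$$\psi(v)=D^{-1/2}\operatorname{sign}(v^1)\otimes\cdots\otimes\operatorname{sign}(v^k),\qquad h_\Theta=\sin\langle\Theta,\psi\rangle,\qquad\eta_\Theta=P_\rho h_\Theta,$$
where signs are taken coordinatewise and $\Theta\sim N(0,I_D)$.

**Lemma 5.** *We have $E\psi\psi^\top=I/D$, and $E\langle\psi(V),\psi(\tilde V)\rangle^4\le3^k/D^2$ for independent standard Gaussian $V,\tilde V$. Each $\eta_\Theta(Z)$ has a symmetric law. Moreover,*
$$\|\eta_\Theta\|_2\le\rho^k,\qquad\|\eta_\Theta\|_p\le C\rho^k,\qquad E_\Theta\|\eta_\Theta\|_2^2\ge c\rho^{2k},$$
$$\|\eta_\Theta-\eta_{\Theta'}\|_2\le\rho^k|\Theta-\Theta'|/\sqrt D .$$

### 4.2. A Cycle That $l$ Replications Cannot Detect

Take $l+1$ independent random payoffs $h_0,\dots,h_l$ of order $t$ on disjoint blocks of coordinates. Here $n=\lfloor(d-2)/(t(l+1))\rfloor$, $D=n^t$ and $\Theta=(\Theta_0,\dots,\Theta_l)$. Define
$$u_0=h_lh_0,\qquad u_i=h_{i-1}h_i\quad(1\le i\le l).$$
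Consecutive Hermite polynomials have no common zero, so we can choose $j\in\{0,1\}$ with $\Phi^{(l+1-j)}(z_\beta)\ne0$. For a small constant $a>0$, the two priors are
$$g_1=aju_1,\qquad g_2=a\big(\pm u_0+(1-j)u_1+u_2+\dots+u_l\big).\tag{7}$$

Changing $\Theta_i$ to $-\Theta_i$ changes the sign of $h_i$. This gives a **parity rule**: a product of values of $u_0,\dots,u_l$, at any points, has prior mean zero unless all $l+1$ functions occur with the same parity. In particular, the sign in (7) affects no prior moment of order at most $l$.

**Lemma 6.** *If $m\le cD$, the laws of the data under the two priors (7) are within $1/4$ in total variation.*

*Proof.* Reveal the inner states as well. One scenario then gives a record $\omega=(Z',(V'_b,\iota_b,\varepsilon_b)_{b\le l})$. Its density with respect to the null law $\nu$ is
$$p_\Theta(\omega)=\prod_{b\le l}\big(1+\varepsilon_bg_{\iota_b}(V'_b)\big)\in[2^{-l},2^l].$$
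By the parity rule, $\bar p=E_\Theta p_\Theta$ is the same for both priors. It suffices to show that each mixture has small $\chi^2$-divergence from $\bar p^{\otimes m}$.

Let $\Theta'$ be an independent copy of $\Theta$, and put
$$\Delta(\Theta,\Theta')=\int(p_\Theta-\bar p)(p_{\Theta'}-\bar p)\,\bar p^{-1}d\nu .$$
Since $E_\Theta\Delta=0$, inequality (G1) of the Appendix gives
$$1+\chi^2=E(1+\Delta)^m\le E\exp\big(2m^2|\nabla_\Theta\Delta|^2\big).\tag{8}$$

The density $p_\Theta(\omega)$ is an even function of the finitely many linear forms $\langle\Theta_i,\psi_i(V'_b)\rangle$, with bounded first and second derivatives. A second derivative of $\Delta$ along unit directions in $(\Theta,\Theta')$ is therefore bounded by a bounded number of terms
$$C\int|\langle y,\psi_i(V'_b)\rangle|\,|\langle y',\psi_{i'}(V'_{b'})\rangle|\,d\nu,\qquad |y|,|y'|\le1.$$
Each is at most $C/D$ by Lemma 5. Hence $|\nabla_\Theta\Delta|$ is $(C/D)$-Lipschitz in $(\Theta,\Theta')$.

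We next bound its second moment. For two records $\omega,\tilde\omega$, let
$$\delta=\max_{i,b,b'}|\langle\psi_i(V'_b),\psi_i(\tilde V'_{b'})\rangle|.$$
Let $P_s$ act on $\Theta$, with $0\le s\le1$. The quantity $E\langle\nabla p_\Theta(\omega),P_s\nabla p_\Theta(\tilde\omega)\rangle$ is a sum of a bounded number of terms. Each is an inner product of features, at most $\delta$ in size, times some $E[fP_s\tilde f]$.

Here $f$ and $\tilde f$ are odd functions of the two sets of linear forms, with bounded derivatives. They have mean zero, so the covariance identity (G2) gives $|E[fP_s\tilde f]|\le C\delta$. The whole quantity is thus $O(\delta^2)$. By (G2) again, $\operatorname{Cov}(p_\Theta(\omega),p_\Theta(\tilde\omega))=O(\delta^2)$. Consequently,
$$E|\nabla_\Theta\Delta|^2=\iint\frac{E\langle\nabla p_\Theta(\omega),\nabla p_\Theta(\tilde\omega)\rangle\,\operatorname{Cov}(p_\Theta(\omega),p_\Theta(\tilde\omega))}{\bar p(\omega)\bar p(\tilde\omega)}\,d\nu\,d\nu\le C\iint\delta^4\,d\nu\,d\nu\le\frac C{D^2}.$$

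Thus $D|\nabla_\Theta\Delta|$ has bounded mean and bounded Lipschitz constant, and so has uniformly sub-Gaussian tails. The right side of (8) tends to one as $m/D\to0$, uniformly in $d$ and $\rho$. ∎

Controlling a gradient through the Hessian in this way is a standard device of second-order concentration; see Bobkov, Götze and Sambale (2019).

**Theorem 2.** *Let $l,t\ge1$ be integers. Under Assumption 1, for $\rho\le\rho_0$ and $d\ge C\rho^{-4(l+1)}$,*
$$\Gamma\le cd^t\quad\Longrightarrow\quad\mathcal R_l\ge c\rho^{(2t-1)(l+1)} .$$

*Proof.* Under (7), $F=(Z_1+\xi_1,Z_2+\xi_2)$ with $\xi_i=P_\rho g_i/\rho$. Put $b=a\rho^{2t-1}$. Since the blocks are disjoint, $P_\rho u_i$ is the product of the two corresponding functions $\eta$. Lemma 5 gives $\|\xi_i\|_p\le Cb$ for every $\Theta$.

First average the law of $F$ over $\Theta$. The two averaged laws have the same VaR $\bar q=z_\alpha+O(b)$. Their CoVaRs $\bar\theta_\pm=z_\beta+O(b)$ are the roots of $L_\pm(\bar q,\cdot)$, where
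$$L_\pm(x,y)=E\big[\phi(x-\xi_1)\big(\Phi(y-\xi_2)-\beta\big)\big].$$
Expand to order $l+1$ in the variables $aP_\rho u_i/\rho$. By the parity rule, only the monomial containing each variable once distinguishes the signs. Therefore
$$|L_+-L_-|(x,y)=2\big|\phi^{(j)}(x)\Phi^{(l+1-j)}(y)\big|\,(a/\rho)^{l+1}\prod_{i=0}^lE\|\eta_{\Theta_i}\|_2^2+O(b^{l+2}).$$
For $a$ small enough, this is at least $cb^{l+1}$ near $(z_\alpha,z_\beta)$. Since $|\partial_yL_\pm|\le1$, we get $|\bar\theta_+-\bar\theta_-|\ge cb^{l+1}$.

Now condition on $\Theta$. By Lemma 5, the conditional versions of $E\Phi(\bar q-\xi_1)$ and $L_\pm(\bar q,\bar\theta_\pm)$ are $(C/\sqrt D)$-Lipschitz in $\Theta$. Their means are $\alpha$ and $0$, and their variances are $O(1/D)$. For every $\Theta$, the conditional density of $F$ is bounded below near $(z_\alpha,z_\beta)$, and the conditional version of $L_\pm$ is 1-Lipschitz in $x$. With prior probability at least $0.9$, the VaR is therefore within $C/\sqrt D$ of $\bar q$, and $\theta^*$ is within $C/\sqrt D$ of $\bar\theta_\pm$.

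Since $D\ge cd^t$, the condition on $d$ makes this deviation less than a quarter of $|\bar\theta_+-\bar\theta_-|$. Also $EY=0$, so $\theta/\rho=\theta^*$. Lemma 6 and (6) complete the proof. ∎

### 4.3. Comparison with Surface Fitting

**Proposition 1.** *Under Assumption 1, let $\rho\le\rho_0$ and let $k$ be an integer.*

*(a) If $k\ge1$, $d\ge k+2$ and $\Gamma\le d^k$, then $\mathcal S_l\ge c\rho^{k-1}$.*

*(b) If $k\ge0$ and $\Gamma\ge\rho^{-2k-2}d^k$, then $\mathcal S_l\le C\rho^k$.*

*Proof.* (a) Take $g_1=0$ and $g_2=ah_\Theta$ of order $k$, with $n=\lfloor(d-2)/k\rfloor$. Comparison with the null model bounds the mutual information $\mathcal I$ between $\Theta$ and the data by $a^2\Gamma\le Ca^2D$.

Let $\hat\eta$ be the posterior mean of $\eta_\Theta$, so that $\|\hat\eta\|_2\le\rho^k$. For fixed $f$ with $\|f\|_2\le\rho^k$, the map $\Theta\mapsto\langle f,\eta_\Theta\rangle$ is odd and $(\rho^{2k}/\sqrt D)$-Lipschitz. By (G1) and the Donsker–Varadhan inequality, as in Russo and Zou (2016),
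$$E\langle\hat\eta,\eta_\Theta\rangle\le3\rho^{2k}\sqrt{\mathcal I/D}\le Ca\rho^{2k}.$$
For a small constant $a$, the Bayes risk $a^2(E\|\eta_\Theta\|_2^2-E\langle\hat\eta,\eta_\Theta\rangle)$ is at least $c\rho^{2k}$.

(b) Estimate $EY$ by $\bar Y$, and estimate $A_1(F),\dots,A_k(F)$ by averages over units. By (11) in the Appendix, the total variance on the scale of $F$ is $O(d^k/N)$. The bias is $O(\rho^k)$ by (2). If there is no unit, $\rho$ is bounded below and $\bar Y$ suffices. ∎

Two comments follow. First, suppose $\gamma=(\kappa+l)/(2l+2)\ge1$ and take $t=\lfloor\gamma\rfloor$. The lower bound of Theorem 2 is then at least $c\rho^{\kappa-1}$, which exceeds the error $C\rho^\kappa$ of Theorem 1 for small $\rho$. For such fixed $\rho$, the budget needed for that error lies between orders $d^{\lfloor\gamma\rfloor}$ and $d^\gamma$. For example, with $l=2$, error $O(\rho^{10})$ takes order $d^2$ for CoVaR and order $d^{10}$ for a surface. Since $L^\infty$ error dominates $L^2$ error, a bound through the fitting error cannot capture this saving.

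Second, fix $l$ and $\rho$. No bound $\mathcal R_l\le Cd^A\Gamma^{-\epsilon}$ with $\epsilon>0$ holds for all $d$ and $\Gamma$. To see this, take $t>A/\epsilon$ and $\Gamma$ of order $d^t$ in Theorem 2, and let $d\to\infty$. Rates near $\Gamma^{-1/2}$ for fixed $d$ are not contradicted, but their worst-case constants must grow faster than every power of $d$.

## 5. The Exact Rate with One Inner Observation

**Theorem 3.** *Let $K\ge1$ be an integer. Under Assumption 1, for $\rho\le\rho_0$ and $\rho^{-2}\le\Gamma\le(d/\rho^2)^K$,*
$$cr_*\le\mathcal R_1\le Cr_*,$$
*where $r_*$ is defined in (1).*

*Proof of the upper bound.* We may assume that there are enough units, since otherwise $N^{-1/2}\ge c$. Estimate each moment by $\sum\hat w_G$ over graphs with no isolated vertex and $x(G)<\kappa$. By truncation, (4) and (5), the bias is $O(\rho^\kappa)$.

In these graphs, $2e(I)\le|I|+\kappa-1$. If $N^2\ge d$, the resulting bound on $d^{e(I)}/N^{|I|}$ does not increase when $|I|$ increases by two. A single vertex spans no edge. Lemma 4 and (3) therefore give
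$$\mathcal R_1\le C\Big(\rho^\kappa+\frac1{\sqrt N}+\frac{d^{\lfloor(\kappa+1)/2\rfloor/2}}N+\frac{d^{\lfloor(\kappa+2)/2\rfloor/2}}{N^{3/2}}\Big).\tag{9}$$

Let $k\ge1$ be the largest integer with $d^{k/2}/N<\rho^{2k-2}$. If there is none, $r_*\ge1$ and $\bar Y$ suffices. Otherwise $N^2>d$, $k<2K$ and $r_*\ge\max\{\rho^{2k},d^{k/2}/N\}$. We choose $\kappa$ as follows.

- If $k\ge2$, then $N>d$, and we take $\kappa=2k$.
- If $k=1$ and $dN^{-3/2}\le\rho$, we take $\kappa=2$.
- Otherwise we take $\kappa=1$.

In each case, (9) is $O(r_*)$.

*Proof of the lower bound.* We treat the terms of (1) separately. Throughout, $c_0$ is a small constant.

**The term $N^{-1/2}$.** Compare the null model with $g_1=0$ and $g_2=c_0/\sqrt\Gamma$. Then $1+\chi^2\le e^{c_0^2}$, while $\theta/\rho$ moves by $c_0/\sqrt N$.

**The terms indexed by $k$.** The maximum is attained at some $k\le2K$. If $d<k+2$, the term is $O(1/N)$ and is already covered. Otherwise compare the null model with $g_1=0$ and $g_2=ah_\Theta$ of order $k$, where
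$$n=\lfloor(d-2)/k\rfloor,\qquad a^2=c_0\min\{1,\sqrt D/(\Gamma\rho^{2k})\}.$$
By Lemma 5 and (G1),
$$1+\chi^2=E\big(1+\tfrac12a^2\langle\eta_\Theta,\eta_{\Theta'}\rangle\big)^\Gamma\le\exp\big(\Gamma^2a^4\rho^{4k}/(2D)\big)\le e^{c_0^2/2}.$$

The two losses are independent, so $\theta/\rho$ is the $\beta$-quantile of $Z_2+\xi$, with $\xi=a\eta_\Theta/\rho$. Put $b=a\rho^{k-1}$. By Lemma 5, $\|\xi\|_2^2\ge cb^2$ with prior probability bounded below independently of $c_0$. For those $\Theta$, symmetry and $\Phi''(z_\beta)<0$ give
$$E\Phi(z_\beta-\xi)=\beta+\tfrac12\Phi''(z_\beta)\|\xi\|_2^2+O(b^4)\le\beta-cb^2 .$$
Thus $\theta/\rho\ge z_\beta+cb^2$. Since $b^2\ge c\min\{\rho^{2k-2},d^{k/2}/N\}$, (6) gives the claim.

**The term $\min\{\rho,dN^{-3/2}\}$.** We may assume $\sqrt d\le N\le d$, since otherwise another term dominates. Let $n=d-2$, and let $w$ be uniform on $\{\pm n^{-1/2}\}^n$. Take
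$$g_1(v)=a\big(\cos(w\cdot v)-e^{-1/2}\big),\qquad g_2(v)=b\sin(w\cdot v).$$
Here $b$ is a small constant. We compare $a=0$ with $a=c_0\min\{1,d/(\rho N^{3/2})\}$.

*Separation.* Put $G=w\cdot Z'$ and $c_\rho=e^{-(1-\rho^2)/2}$. Then $F=(Z_1+a\zeta_1,Z_2+b\zeta_2)$, where
$$\zeta_1=c_\rho(\cos\rho G-e^{-\rho^2/2})/\rho,\qquad\zeta_2=c_\rho\sin(\rho G)/\rho .$$
This law does not depend on $w$. We have $|\zeta_1|\le\rho(1+G^2)$, $|\zeta_2|\le|G|$ and $E\zeta_1=E\zeta_1\zeta_2=0$. Also,
$$E\zeta_1\zeta_2^2=-\frac{c_\rho^3}{2\rho^3}e^{-5\rho^2/2}(\cosh2\rho^2-1)\le-c\rho .$$
Let $y_0=z_\beta+O(b)$ be the CoVaR of $F$ at $a=0$. Fix $b$ so small that
$$E[\zeta_1\Phi(y_0-b\zeta_2)]=\tfrac12b^2\Phi''(y_0)E\zeta_1\zeta_2^2+O(b^3\rho)\ge c\rho .$$
At $a>0$, the VaR is $q_a=z_\alpha+O(a\rho)$, and
$$E\big[\phi(q_a-a\zeta_1)(\Phi(y_0-b\zeta_2)-\beta)\big]=aq_a\phi(q_a)E[\zeta_1\Phi(y_0-b\zeta_2)]+O(a^2\rho^2)\ge ca\rho .$$
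The left side is 1-Lipschitz in $y_0$, so the two CoVaRs differ by at least $ca\rho$. This is the required order.

*Indistinguishability.* Condition on all coins and on the observations with $\iota=2$. These data have the same law under both hypotheses. Let $L_w$ be their likelihood ratio against the null model, and let $\bar L=E_wL_w$. Under the null model, $EL_w^2\le(1+\rho^2)^\Gamma\le e^N$.

Under the actual law, $\Pr\{\bar L<0.1\}\le0.1$. Cauchy–Schwarz and Markov's inequality also give $\Pr\{E_wL_w^2>100e^{2N}\}\le0.1$. So with probability at least $0.8$, the posterior density $p=L_w/\bar L$ on the cube satisfies $\|p\|_2\le100e^N\le e^{6N}$.

On this event, let $w,w'$ be independent posterior draws. We have
$$E_Z[\zeta_1(w)\zeta_1(w')]=e^{-1}\rho^{-2}\big(\cosh(\rho^2w\cdot w')-1\big)\in[0,\rho^2(w\cdot w')^2].$$
The divergence between the two conditional laws of the remaining observations thus satisfies
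$$1+\chi^2\le Ee^{\lambda(w\cdot w')^2},\qquad\lambda=Na^2\rho^2\le c_0^2d^2/N^2.\tag{10}$$

We bound this by the argument behind the level-$k$ inequalities (O'Donnell 2014, Chapter 9). Let $T_u$ be the noise operator on the cube. Bonami's inequality and interpolation give
$$\langle p,T_up\rangle\le\|p\|_{1+|u|}^2\le\|p\|_2^{4|u|}.$$
Hence, with $u=\tanh(y/n)$,
$$Ee^{yw\cdot w'}=\cosh^n(y/n)\,\langle p,T_up\rangle\le\exp\big(y^2/(2n)+24N|y|/n\big).$$
Substitute $y=\sqrt{2\lambda}\,G_0$ with $G_0\sim N(0,1)$ and average. Since $N^2\ge d$ and $d\le3n$, (10) is at most $E\exp(3c_0^2G_0^2+102c_0|G_0|)$. This tends to one as $c_0\to0$. The total variation distance is therefore at most $1/2$, and (6) applies. ∎

For fixed $\rho$ and $\Gamma=\lceil d^\gamma\rceil$ with $d\to\infty$, Theorem 3 and Proposition 1 give the following orders.

| $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,1)$ | $(1,\frac32)$ | $(\frac32,2)$ | $(2,\frac52)$ |
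|---|---|---|---|---|---|---|
| CoVaR error $\mathcal R_1$ | $1$ | $\rho$ | $\rho^2$ | $\rho^4$ | $\rho^6$ | $\rho^8$ |
| Surface error $\mathcal S_1$ | $1$ | $1$ | $1$ | $\rho$ | $\rho$ | $\rho^2$ |

The extra step at $d^{2/3}$ is the cost of learning whether one portfolio's curvature is aligned with the other's delta.

## 6. Conclusions

In the short-horizon Brownian model, the data of the decoupled approach determine CoVaR far more accurately than they determine the loss surfaces. At high orders of accuracy, the exponent of $d$ in the budget can be divided asymptotically by $2l+2$, and by no more. The inner sample size thus affects the exponent even when it is held constant.

For $l\ge2$, the exact exponent remains open when $(\kappa+l)/(2l+2)$ is not an integer. The upper bounds do not cover payoffs that monitor the path before $T$, such as continuously monitored barriers. The lower bounds concern independent scenarios, fixed $l$ and unknown payoffs. Finally, we count inner observations only, and have not tested Algorithm 1 numerically.

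## Appendix. Lemmas and Proofs

We use four standard facts about Gaussian space. All constants are independent of dimension.

**(G1)** For convex $\Psi$, Lipschitz or smooth vector-valued $f$, and an independent copy $\tilde Z$ of $Z$, we have $E\Psi(f-Ef)\le E\Psi(2\nabla f(Z)\tilde Z)$ (Pisier 1986). In particular, $\|f-Ef\|_p\le C\|\nabla f\|_p$, and $Ee^{f-Ef}\le Ee^{2|\nabla f|^2}$ for scalar $f$.

**(G2)** $\operatorname{Cov}(f,g)=\int_0^1E\langle\nabla f,P_s\nabla g\rangle\,ds$.

**(G3)** A polynomial of degree $k$ satisfies $\|f\|_4\le3^{k/2}\|f\|_2$.

**(G4)** Suppose that $F$, all its derivatives, and $\det(\nabla F\nabla F^\top)^{-1}$ have all moments. Then $F$ has a Schwartz density, and each Schwartz seminorm is bounded in terms of finitely many of those moments (Nualart 2006, Propositions 2.1.4–2.1.5 and their proofs).

### A.1. Proof of Lemma 1

Differentiating the Gaussian kernel gives
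$$\nabla^kP_\rho g(z)=\big(\rho/\sqrt{1-\rho^2}\big)^kE[g(V)H_k(W)\mid Z=z].$$
Bessel's inequality gives the first bound. The remainder in the second bound has mean-zero derivatives of orders $0,\dots,k-1$, and its $k$th derivative is $\nabla^kP_\rho g$. Apply (G1) $k$ times. ∎

### A.2. Proof of Lemma 2

By (2), Assumption 1 and (G4), the density $f$ of $F$ and its characteristic function $\chi$ lie in fixed bounded subsets of Schwartz space. Let $\Sigma=\operatorname{Cov}F$. On some fixed circle, $1/2\ge|\chi(t)|\ge1-t^\top\Sigma t/2$. Hence the eigenvalues of $\Sigma$ lie in $[c,C]$.

*Step 1: cumulants.* We use the recursion of Nourdin and Peccati (2010). For a unit vector $u$, set
$$G_0=u\cdot F,\qquad G_{r+1}=\Big\langle\nabla G_0,\int_0^1P_s\nabla G_r\,ds\Big\rangle .$$
The product rule, Hölder's inequality and (2) give, by induction, $\|\nabla^kG_r\|_p\le C\rho^{k+r-1}$ for $k+r\ge1$. By (G2),
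$$E[e^{iyG_0}G_r]=\chi(yu)EG_r+iyE[e^{iyG_0}G_{r+1}].$$
Iterating this identity yields
$$\partial_y\chi(yu)=\Lambda'(y)\chi(yu)+O(\rho^{J-1}|y|^J),\qquad\Lambda(y)=\sum_{r=2}^J\frac{(iy)^r}rEG_{r-1}.$$
Thus $\Lambda$ is the Taylor polynomial of $\log\chi(yu)$ of degree $J$. With $t=yu$, write it as $-t^\top\Sigma t/2+\Lambda_3(t)$. The polynomial $\Lambda_3$ is determined by $M$, and its coefficients of degree $r\ge3$ are $O(\rho^{r-2})$.

*Step 2: the density.* Let $f_M$ have Fourier transform $e^{-t^\top\Sigma t/2}\sum_{i=0}^J\Lambda_3(t)^i/i!$. On the disc $|t|\le\rho^{-1/4}$, we have $|\Lambda_3|\le C\rho^{1/4}$. Variation of constants gives $|\chi-e^\Lambda|\le C\rho^{J-1}|t|^{J+1}$ there. Hence the transforms of $f$ and $f_M$ differ by $O(\rho^{(J+1)/4})$ on the disc. Outside it, the integrals of their absolute values are $O(\rho^i)$ for every $i$. Fourier inversion gives
$$\|f-f_M\|_\infty\le C\rho^{(J-1)/4}=C\rho^{2\kappa}.$$
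Both functions are $O((1+|y|)^{-6})$ on $\mathbb R^2$. With $\|g\|_*=\sup_y(1+|y|)^3|g(y)|$, it follows that $\|f-f_M\|_*\le C\rho^\kappa$. The case $\kappa=1$ also gives $\|f-\phi_\Sigma\|_*\le C\rho$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

*Step 3: inversion.* Choose $A$ so that the VaR and CoVaR of every such $\phi_\Sigma$ lie in $[-A+2,A-2]$. For a continuous function $g$, solve successively in $[-A,A]$
$$\int_{-\infty}^{\hat q}\!\int_{\mathbb R}g(x,y)\,dy\,dx=\alpha,\qquad\int_{-\infty}^{\hat\vartheta}g(\hat q,y)\,dy=\beta\int_{\mathbb R}g(\hat q,y)\,dy .$$
Let $f_0$ be a density with $f_0\ge c$ on $[-A,A]^2$ and $\|\partial_1f_0\|_*\le C$, whose solutions lie in $[-A+1,A-1]$. Suppose $\delta=\|g-f_0\|_*$ is small. Both equations then change by $O(\delta)$. For $f_0$, each has slope at least $c$ in its own unknown, and the second is Lipschitz in $\hat q$. So solutions for $g$ exist, and all are within $C\delta$ of those for $f_0$.

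Apply this first with $f_0=\phi_\Sigma$ and $g=f$. This determines $\rho_0$, bounds $\theta^*$, and shows that $f$ itself can serve as $f_0$.

Now fix a compact neighbourhood of the possible vectors $M$ on which the covariance stays positive definite. There, $M\mapsto f_M$ is Lipschitz in $\|\cdot\|_*$. Let $\Upsilon(\hat M)$ be the solution $\hat\vartheta$ for $g=f_{\hat M}$, taking smallest roots. Set $\Upsilon=0$ outside the neighbourhood or if a root is missing. When $|\hat M-M|+\rho^\kappa$ is small, the claim follows from the stability bound. Otherwise it follows from boundedness. ∎

### A.3. Proof of Lemma 4

Let $\Xi_v$ be the random tensor at $v$. Unbiasedness follows from the independence of distinct units. The function $\rho^2E[|\hat F^{(1)}|^2\mid Z]$ has bounded moments of every order. By Cauchy–Schwarz and (G3), for any fixed tensor $B$,
$$E\langle B,\Xi_v\rangle^2\le C\rho^{-2s_v}\|\langle B,H_{\deg v}\rangle\|_4^2\le C\rho^{-2s_v}|B|^2.\tag{11}$$

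Write each $\Xi_v$ as its mean plus a centered part, and expand. The term centered at exactly the vertices of $I$ is an average of $\langle B_I,\bigotimes_{v\in I}(\Xi_v-E\Xi_v)\rangle$ over ordered tuples of distinct units. The tensor $B_I$ consists of one identity matrix for each edge inside $I$ and a partial contraction of the remaining means. Hence $|B_I|^2\le Cd^{e(I)}$.

Covariance operators of independent tensors multiply. By (11), each summand thus has variance at most $Cd^{e(I)}\prod_{v\in I}\rho^{-2s_v}$. Two summands are uncorrelated unless they use the same set of units, so averaging contributes a factor $C\Gamma^{-|I|}$. ∎

### A.4. Proof of Lemma 5

The coordinates of $\sqrt D\,\psi$ are orthonormal. For independent arguments, $\langle\psi(V),\psi(\tilde V)\rangle$ is a product of $k$ independent averages of $n$ signs. This gives the first two claims.

The function $h_\Theta$ is odd in each of the $k$ groups. So $\eta_\Theta$ has a symmetric law, and $h_\Theta$ has no Hermite component of degree below $k$. The upper bounds follow from this, Lemma 1, and $\|h_\Theta-h_{\Theta'}\|_2\le|\Theta-\Theta'|/\sqrt D$.

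Finally, let $V,\tilde V$ have coordinatewise correlation $\rho^2$. Since $|\psi|=1$ almost surely,
$$E_\Theta\|\eta_\Theta\|_2^2=e^{-1}E\sinh\langle\psi(V),\psi(\tilde V)\rangle .$$
Each power in the series has expectation $\|P_\rho\psi^{\otimes i}\|_2^2\ge0$. The first is at least $(\rho^2/2)^k$, by the arcsine formula for the correlation of Gaussian signs. ∎
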